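# On the time and memory complexity of all-layer clipping in differentially private optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training is usually most accurate when each per-sample gradient is clipped as a whole. The clipping factor is then unknown until back-propagation ends, so existing implementations keep tensors from every layer or make an extra pass. Group-wise clipping avoids both, at a price in accuracy. We show that, asymptotically, large models need not pay this price. For $D$ parameters, batch size $B$ and noise level $\sigma$, we sample the all-layer private gradient in one backward pass while carrying about $B\sqrt D/\sigma+B^2/\sigma^2$ bits between layers. The total variation error enters the cost only polylogarithmically, so the privacy and convergence guarantees of all-layer clipping carry over. For constant noise and batch sizes up to the number of neurons, the running time is nearly linear in the size of the input and output. In particular, the matrix products that form the parameter gradient are never computed, and a private training step asymptotically needs two thirds of the arithmetic of a standard one. We also prove a memory lower bound for all one-pass samplers, which matches up to logarithmic factors when the sequence length is at least the layer width.

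## 1 Introduction

DP deep learning applies an ordinary optimizer to a clipped and noised gradient [2]. With automatic (AUTO) clipping [3], this *private gradient* is

$$
G=\sum_{i=1}^B C(\|g_i\|)\,g_i+\sigma\,\mathcal N(0,I_D),\qquad C(t)=\frac1{t+\gamma}.\tag{1}
$$

Here $g_i\in\mathbb R^D$ is the gradient of sample $i$, and $\gamma\in(0,1]$ is a stability constant. This is *all-layer* clipping, because the norm is taken over the whole network.

Back-propagation reveals $g_i$ one layer at a time, but $C(\|g_i\|)$ depends on all layers. One can store the per-sample gradients [5], store the tensors that determine them, as in Book-Keeping (BK) [4], or back-propagate a second time [6, 7]. Alternatively, one can change the mechanism and clip $M$ groups of layers separately [8, 9].

Bu, Liu, Wang, Zha and Karypis [1] studied this last family and found an accuracy-memory trade-off. More groups lower the peak memory, but weaken the convergence guarantee and usually the measured accuracy. In their implementation, every grouping runs almost as fast as non-private training. Their analysis concerns BK, and leaves open how much time and memory (1) itself requires.

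In this work, we answer that question by treating (1) as a sampling problem. The optimizer needs one draw from a Gaussian distribution, and drawing from it turns out to be much cheaper than computing its mean. The governing quantity is

$$
K=\frac{B\sqrt D}{\sigma}+\frac{B^2}{\sigma^2}.\tag{2}
$$

Below, $T$ is the sequence length, $L$ is the number of layers, and $W$ is the sum of their input and output widths.

### 1.1 Contributions

1. **[One-pass sampling]** We sample (1) to total variation error $\beta$ in one backward pass, carrying $\tilde O(K+B+L)$ bits between layers (Theorem 1). For large models, this is less than one copy of the gradient.

2. **[Nearly linear time]** The same sampler takes time $\tilde O(BTW+D+TK)$, against $2BTD$ operations for the standard parameter gradient. It computes neither the clipped sum nor any exact gradient norm.

3. **[All-layer accuracy]** The whole training trajectory is close in total variation to that of all-layer clipping, for any loss and any optimizer (Corollary 4.1).

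4. **[Optimal memory]** For long sequences, every one-pass sampler must carry $\Omega(\min\{BD,K\})$ bits, whatever its running time (Theorem 2). We also obtain the optimal memory of uniform $M$-group clipping, which is $M$ times smaller.

### 1.2 Related works

Table 1 compares the implementations. All the earlier ones form the parameter gradient by matrix multiplication. Randomized clipping [10, 11] reduces the cost of the norms, but keeps these products, uses additional passes, and changes the mechanism, so it needs its own privacy accountant.

**Table 1.** Time excludes the forward pass and one propagation of the output gradients. Memory is what is carried between layers.

| Method | Samples (1) | Backward passes | Time | Memory |
|---|---|---|---|---|
| Non-private | no | 1 | $\Theta(BTD)$ | $0$ |
| Layer-wise clipping [8, 9] | no | 1 | $\Theta(BTD)$ | $0$ |
| Randomized clipping [11] | no | 2 | $\Theta(BTD)$ | $B$ numbers |
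| Fast/ghost clipping [6, 7] | yes | 2 | $\Omega(BTD)$ | $B$ numbers |
| Stored gradients [5] | yes | 1 | $\Theta(BTD)$ | $BD$ numbers |
| BK [1, 4] | yes | 1 | $\Omega(BTD)$ | $O(BTW)$ numbers |
| This work | to error $\beta$ | 1 | $\tilde O(BTW+D+TK)$ | $\tilde O(K+B+L)$ bits |

It is known from federated learning that DP noise can absorb compression error [18], even with exact simulation of the mechanism [19]. Those protocols use shared randomness, and each client starts with its entire clipped vector. In our setting that vector is too expensive to compute, and its scale becomes known only after its entries have been discarded. The extra cost of simulation without shared randomness goes back to Wyner [20] and Cuff [21], and motivates the first term of our lower bound.

Our algorithm builds on three existing ideas.

- Rotating a matrix product on both sides and sampling its entries is the method of Uffenheimer and Weinstein [13], which builds on [14] and recovers the guarantee of [12]. These guarantees concern approximation error, and do not give a prescribed output law.
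- Rejection sampling from unbiased estimates is established in exact simulation [15] and in log-concave sampling [16, 23]. Lemma 3.1 is a Poisson variant whose queries are all fixed before any answer is seen, and which usually makes no query at all.
- Lemma 3.3 uses the power-series technique for Bernoulli factories (see [17]).

## 2 Preliminaries

### 2.1 Back-propagation

We number the layers $l=1,\dots,L$ in the order in which back-propagation visits them. As in [1, 4], layers are linear maps with separate parameters and arbitrary operations between them. Sample $i$ has an activation $a_{il}\in\mathbb R^{T\times d_l}$ and an output gradient $o_{il}\in\mathbb R^{T\times p_l}$. Its parameter gradient is

$$
g_{il}=a_{il}^\top o_{il},\qquad g_i=(g_{i1},\dots,g_{iL}).
$$

Put $D_l=d_lp_l$, $D=\sum_lD_l$ and $W=\sum_l(d_l+p_l)$. The input has $BTW$ entries, the output has $D$, and $\sqrt D\le W$. All matrix norms are Frobenius norms. We write $\theta=B/\sigma$.

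### 2.2 One-pass samplers

**Definition 2.1.** A *one-pass sampler* receives $(a_{il},o_{il})_{i\le B}$ for $l=1,\dots,L$ in turn. While handling a layer, it may use scratch space and fresh randomness, and may add vectors to an accumulator in $\mathbb R^D$ that it cannot read. Between layers it retains only a string of $S$ bits, its *carried memory*. Its output is the final content of the accumulator. It is *$\beta$-accurate* if, on every input, the output is within total variation distance $\beta$ of (1).

The free accumulator models the usual gradient buffer, so that non-private training and layer-wise clipping carry no memory. Our own sampler writes to it only at the end.

We use the following conventions.

1. Every nonzero $\|g_{il}\|$ lies in $[1/\Gamma,\Gamma]$ for a known $\Gamma\ge2$. For tensors in a fixed finite number format, this holds with $\Gamma$ polynomial in $TD$.
2. Real arithmetic, rounding, elementary functions, and uniform or Gaussian draws have unit cost. Carried memory is measured in bits.
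3. $\tilde O$ hides factors polylogarithmic in $BD\Gamma(1+1/\sigma)/\beta$, where $0<\beta<1/2$. We put $\eta=\beta/4$.
4. A *sign* is a random variable with values in $\{-1,1\}$.

## 3 Algorithm for all-layer clipping

A typical coordinate of (1) has signal-to-noise ratio at most $\theta/\sqrt D$. We will generate it from a few signs whose mean is proportional to the signal. Signs are cheap to store, and their means can be scaled down afterwards, once the clipping factors are available. All proofs are in Appendix A.

### 3.1 Gaussians from signs

Let $\phi$ be the standard normal density, and put $\psi(t)=\int e^{t|z|}\phi(z)\,dz$. For $\tau\in[0,1/8]$, let $U$ have density $2\phi(u)e^{\tau u}/\psi(\tau)$ on $u>0$. Given $U$, let $N$ be Poisson with mean $2\tau U$.

A *plan* with parameter $\tau$ is a sequence $N_1,N_2,\dots$ of independent copies of $N$, stopped at its first zero. It has $Q=\sum_tN_t$ *slots*, divided into batches of sizes $N_1,N_2,\dots$. It is *empty* if $Q=0$.

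Once each slot holds a sign, we *decode* the plan. For $t=1,2,\dots$, draw a fair sign $s_t$, and stop if every sign in batch $t$ equals $s_t$. The final batch has size zero, so this always stops. Return $s_tU'$, where $U'$ is drawn from the law of $U$ given $N=N_t$.

**Lemma 3.1.**

(a) If, given the plan, the slots hold independent signs of mean $y$, then the decoded value has law exactly $\mathcal N(\tau y,1)$.

(b) For $t\in[0,1]$, we have $\mathbb E(1+t)^Q\le e^{8\tau t}$. In particular, the plan is empty with probability $1-O(\tau)$.

(c) Drawing and decoding a plan takes $O(1)$ expected time.

### 3.2 Flat per-sample gradients

Pad each $d_l$ and $p_l$ to a power of two. This changes $D$ and $W$ by at most a factor of four, and the extra output coordinates are discarded. Let $q$ be the least even integer with $q\ge\ln(BD/\eta)$, and put $\lambda=eq$ and $\kappa=4\lambda$.

Draw two independent sequences of $q$-wise independent fair signs. Random polynomials over a binary field provide these from $\tilde O(1)$ stored bits. Let $J_l,J'_l$ be the diagonal matrices formed from their first $d_l$ and $p_l$ terms. With $H_l,H'_l$ the orthonormal Hadamard matrices of these sizes, define

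$$
\tilde g_{il}=H_lJ_l\,g_{il}\,J'_lH'_l=(a_{il}J_lH_l)^\top(o_{il}J'_lH'_l),\qquad f_{ilj}=\sqrt{D_l}\,(\tilde g_{il})_j ,
$$

where $j$ ranges over the $D_l$ entries. The two rotated factors are computed by fast Hadamard transforms. After that, any one $f_{ilj}$ costs $O(T)$ operations. The average of $f_{ilj}^2$ over $j$ is $\|g_{il}\|^2$.

Let $\hat n_{il}^2$ be the average of $f_{ilj}^2$ over $\lceil12\lambda^2\ln(2BL/\eta)\rceil$ independent uniform entries. Let $h_{il}$ be $\sqrt2\lambda\hat n_{il}$ rounded up to a power of two. Here and below, zero is rounded to zero.

**Lemma 3.2.** With probability at least $1-2\eta$,

$$
\|g_{il}\|\le\max_j|f_{ilj}|\le h_{il}\le\kappa\|g_{il}\|\qquad\text{for all }i,l.\tag{3}
$$

### 3.3 Clipping factors from coins

The numbers $h_{il}$ are too crude to determine the clipping factors. However, Lemma 3.1 depends only on the mean of the signs, so a bounded and almost unbiased estimate is enough. Put

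$$
m=\Big\lceil\kappa^2\ln\frac{1+\theta}{\eta}\Big\rceil,\qquad A=e\sqrt{m+1}.
$$

**Lemma 3.3.** Given $v>0$ and $m$ independent Bernoulli coins of unknown mean $\nu\in[\kappa^{-2},1]$, one can compute in time $O(m^2)$ a number $\hat C\in[0,A/\sqrt v]$ such that

$$
\Big(1-\frac\eta{1+\theta}\Big)C(\sqrt{v\nu})\le\mathbb E\hat C\le C(\sqrt{v\nu}).
$$

### 3.4 The sampler

We must decide how many signs to take from a layer before we know its share of the final norm. We use its share of the norm seen so far. Let $v_{il}=\sum_{k\le l}h_{ik}^2$, and let $x_{il}$ be $h_{il}/\sqrt{v_{il}}$ rounded up to a power of two, with $x_{il}=0$ if $h_{il}=0$.

Suppose that every nonzero $h_{il}$ lies in $[1/\Gamma,\kappa\Gamma]$, as it does under (3). After the first nonzero term, $h_{il}^2/v_{il}\le\ln(v_{il}/v_{i,l-1})$. Telescoping gives

$$
\sum_lx_{il}^2\le\Lambda:=4\big(1+\ln(L\kappa^2\Gamma^4)\big).\tag{4}
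$$

Thus not knowing the later layers costs only a logarithm. Define

$$
X_l=\sum_ix_{il},\qquad \rho_l=\frac{AX_l}{\sigma\sqrt{D_l}},\qquad r_l=\max\{1,\lceil64\rho_l^2\rceil\},\qquad\tau_l=\frac{\rho_l}{\sqrt{r_l}}\le\frac18,
$$

$$
P_0=\frac{A\sqrt{D\Lambda}}\sigma+\frac{8A^2B\Lambda}{\sigma^2},\qquad P=\big\lceil12P_0+\log_2(B/\eta)\big\rceil .
$$

Each sample owns $Pm$ coins, which are maintained by weighted reservoir sampling.

**Algorithm 1: one-pass sampling of the all-layer private gradient**

*For each layer $l=1,\dots,L$:*

1. Rotate the tensors. Compute $h_{il}$, $v_{il}$ and $x_{il}$ for all $i$, and store $X_l$.
2. For each $i$ with $h_{il}>0$, refresh each of its coins independently with probability $h_{il}^2/v_{il}$. To refresh a coin, draw a uniform entry $j$ and then a Bernoulli variable of mean $f_{ilj}^2/h_{il}^2$.
3. For each entry $j$, draw $r_l$ plans with parameter $\tau_l$. For each slot, draw a sample $i$ with probability $x_{il}/X_l$, and a sign $\xi$ of mean $f_{ilj}/h_{il}$. Store the nonempty plans, their addresses, and a *record* $(i,\,h_{il}/x_{il},\,\xi)$ for each slot.
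4. Delete the tensors of this layer.

*After the last layer:*

5. For each record, compute $\hat C$ by Lemma 3.3 from $v=v_{iL}$ and $m$ unused coins of sample $i$. Multiply $\xi$ by a fresh sign of mean $\hat Ch_{il}/(Ax_{il})$.
6. For each layer $l$ and entry $j$, decode all $r_l$ plans, including the empty ones. Let $Y_{lj}$ be the sum of the results divided by $\sqrt{r_l}$. Output $\sigma J_lH_lY_lH'_lJ'_l$ for layer $l$.

The algorithm aborts with output zero if a nonzero $h_{il}$ is outside $[1/\Gamma,\kappa\Gamma]$, if a requested probability is invalid, or if some sample receives more than $P$ records.

## 4 Accuracy and efficiency of one-pass sampling

**Theorem 1.**

(a) Algorithm 1 is a $\beta$-accurate one-pass sampler. On every run it carries $\tilde O(K+B+L)$ bits, and its expected running time is

$$
\tilde O(BTW+D+TK).
$$

Beyond the carried memory, it needs $\tilde O(\max_l\{BT(d_l+p_l)+D_l\})$ scratch space.

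(b) Let $C\ge0$ be any $\Gamma$-Lipschitz clipping function with $tC(t)\le1$, evaluated at unit cost. Abadi's $\min\{1,1/t\}$ is an example. The same bounds hold for $C$, with the added cost of computing the norms $\|g_{il}\|$.

In (b), the ghost norm technique [7] computes the norms in time $O(BT^2W)$. Part (a) has no such term.

### 4.1 Effect on privacy and convergence

Recall that an algorithm is $(\epsilon,\delta)$-DP if its output laws $\mathbb P,\mathbb P'$ on any two neighboring datasets satisfy $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for every event $E$.

**Corollary 4.1.** Consider an $(\epsilon,\delta)$-DP training procedure that calls (1) at most $R$ times, and replace each call by Algorithm 1. The law of the whole trajectory changes by at most $R\beta$ in total variation. The new procedure is $(\epsilon,\ \delta+(1+e^\epsilon)R\beta)$-DP.

*Proof.* Couple the two procedures call by call. While they agree, the next call disagrees with probability at most $\beta$. For privacy, apply this bound on each of two neighboring datasets. ∎

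For example, the convergence guarantee of [1, Theorem 1] deteriorates with the number of groups $M$. Our sampler inherits its best case, $M=1$, with an additional failure probability of $R\beta$.

### 4.2 The private gradient is cheaper than the standard one

If $\sigma=\Omega(1)$ and $B=O(\sigma^2W)$, then $K=O(BW)$. The running time becomes $\tilde O(BTW+D)$, which is nearly the time needed to read the input and write the output. The standard gradient $\sum_ia_{il}^\top o_{il}$, by contrast, is a general product of a $d_l\times BT$ matrix and a $BT\times p_l$ matrix.

In the usual operation count for linear layers [4], the forward pass, the output gradients and the parameter gradients each cost $2BTD$. Theorem 1 replaces the third item, so

$$
\frac{\text{cost of a private step}}{\text{cost of a standard step}}
=\frac23+\tilde O\Big(\frac WD+\frac1{BT}+\frac1{\sigma\sqrt D}+\frac B{\sigma^2D}\Big).
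$$

Non-private training could make a similar saving by accepting extra gradient noise. In DP training, that noise is already required.

## 5 Optimal carried memory

Let

$$
n=\sum_{l<L}\min\{T,d_l,p_l\}\cdot\max\{d_l,p_l\}.
$$

Up to a factor of two, this counts the degrees of freedom of a per-sample gradient before the last layer.

**Theorem 2.** There are absolute constants $c,c_0>0$ with the following property. If $n\ge c_0$, $B/\sigma\ge c_0$ and $\Gamma\ge\sqrt n$, then every $0.01$-accurate one-pass sampler carries

$$
S\ge c\,\min\Big\{Bn,\ \frac{B\sqrt n}\sigma+\frac{B^2}{\sigma^2}\Big\}
$$

bits, even with unlimited time and scratch space. The same holds for Abadi's clipping function.

The two terms have different causes. The term $B^2/\sigma^2$ arises because the last layer can reweight the samples in many ways. The term $B\sqrt n/\sigma$ arises because the noise must be Gaussian. A short state determines only directions that are weakly correlated with the gradient, and a correction along them that is large enough to restore the signal would be visible in the noise.

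### 5.1 Optimal memory of all-layer clipping

**Corollary 5.1.** In the setting of Theorem 2, suppose that $T\ge\min\{d_l,p_l\}$ for all $l$, that $D_L\le D/2$, and that $\sigma,L\le\sqrt D$. For $\beta\le0.01$, the least carried memory of a $\beta$-accurate one-pass sampler is

$$
\tilde\Theta\big(\min\{BD,K\}\big).
$$

*Proof.* We have $n\ge D/2$, so Theorem 2 gives the lower bound. Since $B,L\le K$, Theorem 1 gives the upper bound $\tilde O(K)$. Storing every per-sample gradient with $\tilde O(1)$ bits per entry gives $\tilde O(BD)$. ∎

### 5.2 Effect of the number of groups

Consider $M$ consecutive groups of $D/M$ parameters, each with threshold $1/\sqrt M$, as in [1]. Multiplying a group's private gradient by $\sqrt M$ gives (1) in dimension $D/M$ with noise $\sigma\sqrt M$. This substitution turns $K$ into $K/M$. If each group then satisfies the hypotheses of Corollary 5.1, the optimal carried memory is

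$$
\tilde\Theta\big(\min\{BD,K\}/M\big).
$$

For the upper bound, sample the groups in turn, each with error $\beta/M$. For the lower bound, fix the input outside one group.

Grouping therefore saves memory even against an optimal implementation. However, the total saving is at most $\tilde O(K)$, which is a vanishing fraction of the model size once $\sqrt D$ is polynomially larger than $B/\sigma$.

## 6 Discussion

For large models, all-layer accuracy, a single backward pass and a memory overhead sublinear in the model size can be achieved together. They can also be achieved with less arithmetic than standard training uses.

These are asymptotic results. The hidden logarithmic factors are large, the sampler accesses memory irregularly, and we claim no speedup on current hardware. We also do not analyze floating-point error inside the sampler.

The lower bound treats the tensors as an arbitrary stream, so it does not apply to algorithms that run the network again. It counts stored random seeds as memory, and it concerns statistical closeness rather than computational indistinguishability. For sequences shorter than the layer width, the first terms of our two memory bounds differ by a factor $\sqrt{D/n}$, and the optimum there remains open.

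## References

[1] Z. Bu, R. Liu, Y.-X. Wang, S. Zha, G. Karypis. On the accuracy and efficiency of group-wise clipping in differentially private optimization. arXiv:2310.19215, 2023.

[2] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[3] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. NeurIPS, 2023.

[4] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Differentially private optimization on large model at small cost. ICML, 2023.

[5] A. Yousefpour et al. Opacus: User-friendly differential privacy library in PyTorch. arXiv:2109.12298, 2021.

[6] J. Lee, D. Kifer. Scaling up differentially private deep learning with fast per-example gradient clipping. PoPETs, 2021.

[7] X. Li, F. Tramèr, P. Liang, T. Hashimoto. Large language models can be strong differentially private learners. ICLR, 2022.

[8] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

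[9] J. He et al. Exploring the limits of differentially private deep learning with group-wise clipping. ICLR, 2023.

[10] Z. Bu et al. Fast and memory efficient differentially private-SGD via JL projections. NeurIPS, 2021.

[11] E. Ullah, S. A. Aketi, D. Gupta, H. Zhang, M. Razaviyayn. Efficient DP-SGD for LLMs with randomized clipping. arXiv:2605.24879, 2026.

[12] R. Pagh. Compressed matrix multiplication. ACM Trans. Comput. Theory, 2013.

[13] Y. Uffenheimer, O. Weinstein. Improved sparse recovery for approximate matrix multiplication. arXiv:2602.04386, 2026.

[14] N. Ailon, B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. STOC, 2006.

[15] A. Beskos, G. O. Roberts. Exact simulation of diffusions. Ann. Appl. Probab., 2005.

[16] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

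[17] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. Stochastic Process. Appl., 2019.

[18] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. NeurIPS, 2023.

[19] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

[20] A. D. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[21] P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

## A Proofs

### A.1 Proof of Lemma 3.1

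**(a)** Extend the plan to an infinite i.i.d. sequence of batches. This does not change the decoded value, and makes the rounds of decoding i.i.d. For $u>0$ and $s=\pm1$, the sub-probability density with which a round stops and returns $z=su$ is

$$
\frac{\phi(u)e^{\tau u}}{\psi(\tau)}\,\mathbb E\Big[\Big(\frac{1+sy}2\Big)^N\,\Big|\,U=u\Big]
=\frac{\phi(u)e^{\tau u}}{\psi(\tau)}e^{-\tau u(1-sy)}
=\frac{\phi(z)e^{\tau yz}}{\psi(\tau)}.
$$

The output density is proportional to this, and is therefore that of $\mathcal N(\tau y,1)$.

**(b)** We have $\mathbb E(1+t)^N=\psi(\tau+2\tau t)/\psi(\tau)$ and $\mathbb P(N=0)=\psi(-\tau)/\psi(\tau)$. Summing over the number of nonzero batches gives

$$
\mathbb E(1+t)^Q=\frac1{1-w},\qquad w=\frac{\psi(\tau+2\tau t)-\psi(\tau)}{\psi(-\tau)},
$$

provided that $w<1$. Since $\psi'(x)=x\psi(x)+\sqrt{2/\pi}$ and $\psi(x)\le2e^{x^2/2}$, we have $\psi'\le7/4$ on $[0,3/8]$. Also $\psi(-\tau)\ge1-\tau\ge7/8$. Hence $w\le4\tau t\le1/2$, and $(1-w)^{-1}\le e^{2w}\le e^{8\tau t}$. Finally, $\mathbb P(Q>0)\le\mathbb E2^Q-1=O(\tau)$.

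**(c)** The variable $U$ is $\mathcal N(\tau,1)$ conditioned to be positive, and $\mathbb P(N=0)$ is bounded below. So a plan is drawn in $O(1)$ expected time.

Given $N=k$, the density of $U$ is proportional to $u^ke^{-u^2/2}e^{-\tau u}$. Propose the norm $u$ of a standard Gaussian vector in $\mathbb R^{k+1}$, and accept it with probability $e^{-\tau u}$. By Jensen's inequality, the acceptance probability is at least $e^{-\sqrt{k+1}/8}$, so the expected cost is $O(2^k)$. Now use $k\le Q$ and $\mathbb E2^Q\le e$. ∎

### A.2 Proof of Lemma 3.2

Blocks with $g_{il}=0$ satisfy (3) trivially. For the others, $f_{ilj}$ is a bilinear form in the two sign sequences. Its coefficients are the entries of $g_{il}$ up to sign.

Bonami's inequality [22, Theorem 9.21] states that a polynomial $f$ of degree $k$ in independent fair signs satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$. Each monomial of $f_{ilj}^q$ involves at most $q$ signs from each sequence, so $q$-wise independence gives the same $q$-th moment. Therefore

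$$
\mathbb P\big(|f_{ilj}|>\lambda\|g_{il}\|\big)\le\Big(\frac{q-1}{\lambda}\Big)^q\le e^{-q}\le\frac\eta{BD}.
$$

With probability at least $1-\eta$, none of these events occurs. Fix such a rotation. For uniform $j$, the variable $f_{ilj}^2/(\lambda\|g_{il}\|)^2$ lies in $[0,1]$ and has mean $\lambda^{-2}$. The multiplicative Chernoff bound gives

$$
\tfrac12\|g_{il}\|^2\le\hat n_{il}^2\le\tfrac32\|g_{il}\|^2
$$

except with probability $\eta/(BL)$. In that case $\lambda\|g_{il}\|\le h_{il}\le2\sqrt3\lambda\|g_{il}\|\le\kappa\|g_{il}\|$. A union bound proves the last two inequalities in (3). The first holds because $f_{ilj}^2$ averages to $\|g_{il}\|^2$. ∎

### A.3 Proof of Lemma 3.3

For $0<\nu\le1$, partial fractions followed by a geometric expansion give

$$
\frac1{\sqrt{v\nu}+\gamma}=\frac2\pi\int_0^\infty\frac{t^2\,dt}{(t^2+\gamma^2)(t^2+v\nu)}=\sum_{k\ge0}b_k(1-\nu)^k,\tag{5}
$$

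where

$$
b_k=\frac2\pi\int_0^\infty\frac{t^2}{t^2+\gamma^2}\cdot\frac{v^k}{(t^2+v)^{k+1}}\,dt .
$$

The $b_k$ are nonnegative and nonincreasing. The first $m+1$ of them are found in $O(m^2)$ operations by inverting the power series of $\gamma+\sqrt v\sqrt{1-z}$.

Let $k^*\le m$ be the number of leading zeros among the coins, and put $\hat C=\sum_{k\le k^*}b_k$. Then $\mathbb E\hat C=\sum_{k\le m}b_k(1-\nu)^k$. By monotonicity of $b_k$, the omitted tail is at most $(1-\nu)^{m+1}$ times the full series, and

$$
(1-\nu)^{m+1}\le e^{-m/\kappa^2}\le\frac\eta{1+\theta}.
$$

Finally, evaluate (5) at $\nu=1/(m+1)$. There $(1-\nu)^k\ge1/e$ for $k\le m$, so $\hat C\le\sum_{k\le m}b_k\le e\sqrt{(m+1)/v}$. ∎

### A.4 Proof of Theorem 1

The rotation and the numbers $h_{il}$ use their own randomness, so we may regard them as drawn in advance. In Steps 1–3, condition on them and assume (3). We first analyze an ideal version of the algorithm, in which each sample has infinitely many coins and no cap on its records. Samples with $g_i=0$ receive no records and are omitted.

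**Step 1: the coins.** A coin of sample $i$ that is refreshed at layer $l$ has mean $\|g_{il}\|^2/h_{il}^2$. All coins are refreshed at the first layer with $h_{il}>0$. By induction, their mean after that layer and each later layer $l$ is

$$
\frac{\sum_{k\le l}\|g_{ik}\|^2}{v_{il}}.
$$

Their final mean is thus $\nu_i=\|g_i\|^2/v_{iL}$, which lies in $[\kappa^{-2},1]$ by (3). The coins are independent of each other, of the plans and of the records. By Lemma 3.3, each estimate $\hat C$ for sample $i$ has a mean $\bar C_i$ with

$$
\big|\bar C_i-C(\|g_i\|)\big|\cdot\|g_i\|\le\frac\eta{1+\theta}.\tag{6}
$$

**Step 2: the ideal output.** The probabilities in lines 2 and 3 are valid by (3). Those in line 5 are valid because

$$
0\le\frac{\hat Ch_{il}}{Ax_{il}}\le\sqrt{\frac{v_{il}}{v_{iL}}}\le1 .
$$

Put $\mu_{lj}=\sigma^{-1}\sum_i\bar C_i(\tilde g_{il})_j$. Different records use different coins. Hence, given the plans, the signs after line 5 are independent. If $X_l>0$, a sign belonging to entry $(l,j)$ has mean

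$$
\sum_{i:\,h_{il}>0}\frac{x_{il}}{X_l}\cdot\frac{f_{ilj}}{h_{il}}\cdot\frac{\bar C_ih_{il}}{Ax_{il}}
=\frac{\sqrt{D_l}}{AX_l}\sum_i\bar C_i(\tilde g_{il})_j=\frac{\mu_{lj}}{\rho_l}.
$$

The plans are also independent. By Lemma 3.1(a), the decoded values are independent, with laws $\mathcal N(\mu_{lj}/\sqrt{r_l},1)$. This remains true if $X_l=0$, since then $\tau_l=\mu_{lj}=0$.

The $Y_{lj}$ are therefore independent, with laws $\mathcal N(\mu_{lj},1)$. The rotation is orthogonal, so the ideal output has law exactly

$$
\mathcal N\Big(\sum_i\bar C_ig_i,\ \sigma^2I_D\Big).
$$

By (6), its mean is within $B\eta/(1+\theta)\le\sigma\eta$ of the mean of (1). The two Gaussians are thus within total variation distance $\eta$.

**Step 3: the cap.** Let $Q_i$ be the number of records of sample $i$. Each slot in layer $l$ selects $i$ independently with probability $x_{il}/X_l$. Apply Lemma 3.1(b) with this value of $t$, and use $r_l\tau_l\le\rho_l+8\rho_l^2$:

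$$
\frac18\ln\mathbb E2^{Q_i}\le\sum_{l:\,X_l>0}D_lr_l\tau_l\frac{x_{il}}{X_l}
\le\frac A\sigma\sum_l\sqrt{D_l}\,x_{il}+\frac{8A^2}{\sigma^2}\sum_{i'}\sum_lx_{il}x_{i'l}\le P_0 .
$$

The last inequality follows from Cauchy–Schwarz and (4). Since $e^8<2^{12}$, Markov's inequality gives $\mathbb P(Q_i>P)\le\eta/B$. So the real and ideal algorithms can be coupled to agree except with probability $\eta$. Together with Step 2 and Lemma 3.2, the total error is at most $4\eta=\beta$.

**Step 4: memory.** We no longer assume (3). The range check on $h_{il}$ ensures that (4) holds over all layers processed before any abort. The carried state consists of:

- the two seeds;
- the $B$ current values $v_{il}$, and at most $L$ values $X_l$;
- $BPm$ coins;
- at most $BP$ records, with their plans and addresses.

The values $v_{il}$, $X_l$ and $h_{il}/x_{il}$ are dyadic rationals of $\tilde O(1)$ bits, and are stored exactly. A nonempty plan takes $\tilde O(1)$ bits per slot. Since $BP=\tilde O(K+B)$, the total is $\tilde O(K+B+L)$. The input is rotated, and the output produced, one layer at a time, which gives the scratch bound.

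**Step 5: time.** Rotating the tensors costs $\tilde O(BTW)$, and undoing the rotation costs $\tilde O(D)$. Computing the $h_{il}$ costs $\tilde O(BTL)$, where $L\le W$. By (4) we have $\sum_lX_l^2\le B^2\Lambda$, so the number of plans is

$$
\sum_lD_lr_l\le D+64A^2\Lambda\theta^2 .
$$

Each takes $O(1)$ expected time by Lemma 3.1(c). There are at most $BP$ records. By (4), the expected number of coin refreshes is at most $BPm\Lambda$. The coins to refresh are located by geometric skips, so the others cost nothing. Each record or refresh takes time $\tilde O(T)$. Adding these costs proves (a).

**Step 6: other clipping functions.** Omit the coins, and carry each running sum $\sum_{k\le l}\|g_{ik}\|^2$ to $\tilde O(1)$ bits. This determines $\|g_i\|\le\Gamma\sqrt L$ to within $\eta/((1+\theta)\Gamma^2\sqrt L)$. Let $\hat C=\bar C_i$ be the value of $C$ at this estimate.

The Lipschitz bound gives (6). Under (3), we also have

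$$
\hat C\le\frac2{\|g_i\|}\le\frac{2\kappa}{\sqrt{v_{iL}}}\le\frac A{\sqrt{v_{iL}}}.
$$

Steps 2–5 use no other property of $\hat C$, so (b) follows. ∎

### A.5 Proof of Theorem 2

**Two maximal inequalities.** Let $u$ be a vector of independent fair signs, or a standard Gaussian vector. Consider fixed families of at most $2^S$ vectors $y_s$ of norm at most one, and of at most $2^S$ orthogonal projections $\Pi_s$ of rank at most $S$. Then

$$
\mathbb E\max_s\langle u,y_s\rangle\le\sqrt{2S\ln2},\qquad \mathbb E\max_s\|\Pi_su\|^2\le5S.\tag{7}
$$

The first is the usual consequence of $\mathbb Ee^{\langle u,y\rangle}\le e^{\|y\|^2/2}$. For the second, let $Z$ be an independent standard Gaussian vector. Then

$$
\mathbb Ee^{\|\Pi_su\|^2/4}=\mathbb Ee^{\langle u,\Pi_sZ\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_sZ\|^2/4}\le2^{S/2}.
$$

Summing over $s$ and applying Jensen's inequality bounds the expected maximum by $6S\ln2\le5S$.

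**The hard input.** In each layer $l<L$, select $\min\{T,d_l,p_l\}$ full rows if $p_l\ge d_l$, and that many full columns otherwise. This selects $n$ entries in total. Any matrix supported on the selected entries of a layer has rank at most $T$, so it has the form $a^\top o$.

Fix $k\le B$. Form $k$ groups of $b=\lfloor B/k\rfloor$ samples, and give the remaining samples zero gradient. Let $U\in\{\pm1\}^{n\times k}$ be uniform. In the layers $l<L$, the gradient of each sample in group $t$ is column $t$ of $U/\sqrt n$, placed on the selected entries. This part has norm one.

The last layer encodes a vector $\omega\in\{\pm1\}^k$. Choose its tensors, as a function of $\omega$ only, so that samples in group $t$ have $\|g_i\|+\gamma=3$ if $\omega_t=1$, and $\|g_i\|+\gamma=4$ otherwise. For Abadi's clipping, make the same choice with $\gamma=0$. All nonzero layer norms lie in $[n^{-1/2},4]$, so the input is allowed.

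The clipping factor of group $t$ is $(7+\omega_t)/24$. On the selected entries, $G/\sigma$ therefore has mean

$$
7\alpha U\mathbf 1+\alpha U\omega,\qquad\text{where }\alpha=\frac b{24\sigma\sqrt n}.
$$

Let $\mathcal M$ be the carried state after layer $L-1$. From that point, run the last layer twice with fresh randomness, once for $\omega$ and once for $-\omega$. Let $\Delta$ be the difference of the two outputs on the selected entries, divided by $\sigma$. The earlier content of the accumulator cancels, so **$\Delta$ is a function of $\mathcal M$, $\omega$ and fresh randomness only**. By accuracy,

$$
\Delta=2\alpha U\omega+Z_+-Z_-,\tag{8}
$$

where, given $(U,\omega)$, each of $Z_+$ and $Z_-$ is within total variation distance $0.01$ of $\mathcal N(0,I_n)$. We assume nothing about their joint law.

**Case 1: $\theta\le2880\sqrt n$.** Take $k=1$ and $\omega=1$, and write $u=U$. Then $\alpha=\theta/(24\sqrt n)\le120$. We may assume $S<n$, since otherwise the claim holds. We may also pad the state so that $S\ge1$, because the bound obtained below exceeds one when $c_0$ is large.

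Let $\Sigma_{\mathcal M}=\mathbb E[uu^\top\mid\mathcal M]$, and let $\Pi=\Pi_{\mathcal M}$ project onto its top $S$ eigenvectors. Write $\ell_{\mathcal M}$ for its next largest eigenvalue. By (7),

$$
S\,\mathbb E\ell_{\mathcal M}\le\mathbb E\operatorname{tr}(\Pi\Sigma_{\mathcal M})=\mathbb E\|\Pi u\|^2\le5S .
$$

Given $\mathcal M$, the vectors $\Delta$ and $u$ are independent. Reading $0/0$ as zero, we get

$$
\mathbb E\,\frac{\langle\Delta,(I-\Pi)u\rangle^2}{\|\Delta\|^2}\le\mathbb E\ell_{\mathcal M}\le5 .
$$

By Markov's inequality, each of the bounds

$$
\|\Pi u\|\le10\sqrt S,\qquad|\langle\Delta,(I-\Pi)u\rangle|\le10\|\Delta\|
$$

fails with probability at most $0.05$.

Next, let $s$ range over all possible states. For each choice of sign, the three bounds

$$
\|Z_\pm\|\le10\sqrt n,\qquad|\langle Z_\pm,u\rangle|\le10\sqrt n,\qquad\max_s\|\Pi_sZ_\pm\|\le10\sqrt S
$$

hold together except with probability $0.08$. Indeed, for a standard Gaussian vector they fail with probabilities at most $0.01$, $0.01$ and $0.05$, and the total variation error adds $0.01$.

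Hence all these bounds hold simultaneously with positive probability. On that event, (8) gives $\|\Delta\|\le260\sqrt n$ and $\|\Pi\Delta\|\le2420\sqrt S$. Therefore

$$
2\alpha n-20\sqrt n\le\langle\Delta,u\rangle=\langle\Pi\Delta,\Pi u\rangle+\langle\Delta,(I-\Pi)u\rangle\le24200\,S+2600\sqrt n .
$$

For large $c_0$ we have $\alpha\sqrt n=\theta/24\ge2620$, and so $S\ge\alpha n/24200=\Omega(\theta\sqrt n)$. In this case $\theta^2=O(\theta\sqrt n)$, which proves the claim.

**Case 2: $\theta>2880\sqrt n$.** Take

$$
k=\min\Big\{B,\ \Big\lfloor\frac{\theta^2}{2880^2\,n}\Big\rfloor\Big\}\ge1,
$$

and let $\omega$ be uniform and independent of $(U,\mathcal M)$. Since $b\ge B/(2k)$, we have $\alpha\sqrt k\ge60$.

The variable $\|U\omega\|^2$ has mean $nk$ and variance at most $2nk^2$. For $n\ge400$, Chebyshev's inequality gives $\|U\omega\|\ge\sqrt{nk}/2$ except with probability $0.01$. Each of the bounds $\|Z_\pm\|\le10\sqrt n$ fails with probability at most $0.02$. So, with probability at least $0.95$, all three hold, and

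$$
\|Z_+-Z_-\|\le20\sqrt n\le\tfrac13\|2\alpha U\omega\| .
$$

Put $V=\Delta/\|\Delta\|$, with $V=0$ if $\Delta=0$. On the event above, the cosine of the angle between $V$ and $U\omega$ is at least $\sqrt{8/9}>0.9$, so $\langle V,U\omega\rangle\ge0.45\sqrt{nk}$. Bounding the contribution of the complement by Cauchy–Schwarz, we obtain

$$
\mathbb E\langle V,U\omega\rangle\ge\big(0.95\cdot0.45-\sqrt{0.05}\big)\sqrt{nk}\ge0.2\sqrt{nk}.\tag{9}
$$

Now let $F_{\mathcal M}=\mathbb E[V\omega^\top\mid\mathcal M]$. Given $\mathcal M$, the coordinates of $\omega$ are orthonormal random variables. Bessel's inequality, applied to each coordinate of $V$, gives $\|F_{\mathcal M}\|\le1$. Also, $(V,\omega)$ is independent of $U$ given $\mathcal M$. By (7),

$$
\mathbb E\langle V,U\omega\rangle=\mathbb E\langle U,F_{\mathcal M}\rangle\le\sqrt{2S\ln2}.
$$

Comparing with (9) gives $S\ge nk/35=\Omega(\min\{Bn,\theta^2\})$. In this case $\theta\sqrt n\le\theta^2$, which completes the proof. ∎
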